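# Learning Populations of Parameters, Instance by Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

The biases of $n$ coins are drawn from an unknown population $P$ on $[0,1]$, and each coin is flipped $t$ times. For large $n$, Tian, Kong and Valiant recover $P$ to earth mover's distance $O(1/t)$, which is optimal for the hardest population. How much better can one do for a given $P$? We answer this for every $P$ and every $t\ge3$, up to a factor of 8. A single test function is always nearly the worst one: the distance to the nodes of the Gauss-type quadrature of $P$. Hence one linear program gives both an error bound and a matching pair of indistinguishable populations. The classical Chebyshev–Markov–Stieltjes bound can be too large by a factor of order $\sqrt t$. The result extends to finite $n$, where it gives confidence radii that are instance optimal up to a constant factor, a $\mathrm{poly}(t)$ factor in the number of coins, and an additive $\mathrm{poly}(t)/\sqrt n$. We also prove that the original moment-matching algorithms stall at error $1/\log(nt)$.

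## 1 Introduction

Many datasets cover a great many individuals but record only a few trials for each. In the standard model, $p_1,\dots,p_n$ are drawn independently from a population $P$ on $[0,1]$, and we observe $X_i\sim\mathrm{Binomial}(t,p_i)$. The goal is to recover $P$ in the earth mover's distance $\|\cdot\|_W$.

Two populations give the same law to the data exactly when their first $t$ moments agree. Let $\mathcal M_t(P)$ be the set of distributions on $[0,1]$ that share these moments with $P$, and let $D_t(P)$ be its earth mover's diameter. This is the uncertainty that no number of coins can remove. Tian, Kong and Valiant [1] showed that $\sup_PD_t(P)=\Theta(1/t)$. An analyst holds one dataset, however, and needs to know $D_t(P)$ for the population behind it. The next example shows why this is delicate.

**Example 1.** Suppose the coins come in $m$ types, with biases $z_1,\dots,z_m$, and $t=2m$. The data reveal that $\prod_j(x-z_j)^2$ has mean zero, so $D_t(P)=0$. (The case $m=1$ is the opening example of [1].) Now blur the types slightly. The same mean measures the total blur, but it does not say how the blur is divided among the types. Any one type might hold all of it, yet they cannot all do so at once. An analysis that bounds the CDF one point at a time misses this constraint.

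Computing $D_t(P)$ means maximizing over all Lipschitz test functions as well as over all pairs in $\mathcal M_t(P)$. Our main result is that one explicit test function suffices, with no regularity assumption on $P$. For a finite set $Z$, write $d_Z(x)=\min_{z\in Z}|x-z|$.

**Theorem 1.** *Let $t\ge3$ and let $P$ be any distribution on $[0,1]$. Let $G$ be the member of $\mathcal M_t(P)$ with the smallest $(t+1)$st moment, and let $Z$ be its support, which is finite. Then every $Q\in\mathcal M_t(P)$ satisfies*
$$\int d_Z\,dQ\;\le\;\|Q-G\|_W\;\le\;4\int d_Z\,dQ .\tag{1}$$
*Consequently $\Lambda_t(P)\le D_t(P)\le8\Lambda_t(P)$, where*
$$\Lambda_t(P)=\max_{Q\in\mathcal M_t(P)}\int d_Z\,dQ=\inf\Big\{\int q\,dP:\ \deg q\le t,\ q\ge d_Z\text{ on }[0,1]\Big\}.$$
*For every $n$, every estimator has expected error at least $\Lambda_t(P)/2$ on $G$ or on the maximizing $Q$. Both generate data with the same law as $P$.*

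For $t=2m-1$, the distribution $G$ is the $m$-point Gauss quadrature of $P$ (or $P$ itself, if $P$ has fewer than $m$ atoms). The left side of (1) is the distance from $Q$ to the nearest distribution supported on $Z$. So (1) says that the Gauss weights are always within a factor of 4 of the best weights for the Gauss nodes. It also yields a bound in closed form.

**Corollary 1.** *Suppose $P$ has more than $m$ support points. Let $\pi_m$ be its orthonormal polynomial of degree $m$, with zeros $z_j$ and Gauss weights $w_j$. For $t\ge2m$,*
$$D_t(P)\le32\Big(\sum_{j=1}^m\frac{w_j}{\pi_m'(z_j)^2}\Big)^{1/2}.$$

For $m=1$ the square root is the standard deviation of $P$. For the arcsine law it is $O(1/m)$.

The classical instance-dependent bound is the area between the extreme CDFs,
$$A_t(P)=\int_0^1\sup_{Q,Q'\in\mathcal M_t(P)}|F_Q(x)-F_{Q'}(x)|\,dx .$$
By the Chebyshev–Markov–Stieltjes inequalities, the integrand is the largest mass that a member of $\mathcal M_t(P)$ can place at $x$, a version of the Christoffel function [9]. No pointwise analysis can beat $A_t(P)$, and $A_t(P)$ does not have the right order.

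**Proposition 1.** *For every even $t\ge4$ there is a population with $A_t(P)\ge(\sqrt t/85)\,D_t(P)>0$.*

The idea behind Theorem 1 is that matching moments forces the repeated integrals of $Q-G$ to oscillate as often as the atoms of $G$ allow. There is then one oscillation between each two consecutive atoms. This limits the flow of mass across each gap in terms of $\int d_Z\,dQ$ nearby.

The oscillation survives when the moments are known only approximately, which lets us treat finite $n$. Call $(\hat P,\hat r)$ a *certified estimator* if $\Pr[\|\hat P-P\|_W\le\hat r]\ge0.9$ for every $P$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $n$ and every $t\ge3$, the algorithm of Section 2.2, which fits a mixture and then solves two linear programs, is a certified estimator. For every $P$, and every certified estimator $(P',r')$ that uses at most $n/(Ct^{17})$ coins, with probability at least $0.9$ we have*
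$$\hat r\le256\,\mathbb E_P[r']+Ct^3/\sqrt n .$$

The competitor may be tailored to $P$. Because the losses are polynomial in $t$, the theorem remains informative well beyond the range $t=O(\log n)$ treated in [1].

Our last result shows that the algorithms of [1] cannot benefit from leaving that range. With unit weights, they minimize $\sum_{k\le t}|r_k|$ or $\sum_{k\le t}r_k^2$ over distributions $Q$ on a grid, where
$$r_k=\int x^k\,dQ-\beta_k,\qquad\beta_k=\frac1n\sum_i\binom{X_i}{k}\Big/\binom tk .$$

**Proposition 2.** *For all sufficiently large $n$, all $t$ and every grid, both algorithms have worst-case expected error $\Omega(1/\log(nt))$. If $t\le n^{1/4}$ and the grid spacing is at most $1/n$, this error is $\Theta(1/\min\{t,\log n\})$.*

In particular, for $\log^2n\ll t\le n^{1/4}$ they lose to the histogram of the ratios $X_i/t$.

### 1.1 Related Work

Work on this model has mostly concerned the hardest population. The rate $O(1/t)$ also appears in Li, Rabani, Schulman and Swamy [2]. Vinayak, Kong, Valiant and Kakade [3] proved that maximum likelihood attains the minimax rate $1/\sqrt{t\log n}$ for $\log n\lesssim t\le n^{2/9-\epsilon}$. Musco, Musco, Rosenblatt and Singh [4] extended the range to $n^{1/4-\epsilon}$. Lee and Kennedy [5] give minimax rates for smooth mixing densities. The authors of [3] observe that the guarantee for moment matching breaks down when $t\gg\log n$. Proposition 2 shows that the algorithms themselves stall.

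Rates that depend on the instance are known near finite mixtures with a bounded number of components [6, 7], and for testing against a point mass in the binomial model [8]. Theorem 1 covers every population, with constants that depend on neither $P$ nor $t$.

The closest earlier work is the Chebyshev–Markov–Stieltjes theory [9, 10]. Chen, Trogdon and Ubaru [11] used it to obtain a posteriori Wasserstein bounds for Lanczos quadrature. Those bounds integrate pointwise CDF bounds, so they are subject to Proposition 1. We take from this theory the extremal distribution $G$, known as the lower principal representation, and the technique of counting sign changes. Krein and Nudelman [10] also treat moments confined to a box. To our knowledge, inequality (1) and its noisy version, Theorem 3, are new.

Finally, our benchmark for finite $n$ is the modulus of continuity of Donoho and Liu [12], and its use in bounding the size of confidence sets follows Low [13]. Ignatiadis and Wager [14] obtain intervals for a scalar functional by optimizing it over all mixing laws compatible with the data. Our contribution is that the whole earth mover's diameter of a suitable region reduces to one such optimization.

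### 1.2 Organization of paper

Section 2 describes the confidence region, the algorithm, and the transport inequality on which both theorems rest. Section 3 describes the populations behind the two propositions. Complete proofs are in the appendices. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Certifying the recovery of a population

### 2.1 Bands of moments

Let $b_i(x)=\binom tix^i(1-x)^{t-i}$ and $h_i(P)=\int b_i\,dP$. Define
$$H(P,Q)^2=\sum_{i=0}^t\big(\sqrt{h_i(P)}-\sqrt{h_i(Q)}\big)^2,\qquad\omega(P,\epsilon)=\sup\{\|P-Q\|_W:H(P,Q)\le\epsilon\}.$$
The data locate $P$ within a ball for the Hellinger distance $H$. We replace this ball by a region of a more convenient shape.

For $0\le j\le t-3$, let $B_j(x)=\binom{t-3}jx^j(1-x)^{t-3-j}$, and let $\phi_j$ be any polynomial with $\phi_j'''=B_j$. A *band* is a set of distributions on $[0,1]$ of the form
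$$\mathcal C=\Big\{Q:\ \int x^k\,d(Q-\tilde P)=0\ \ (k=1,2),\qquad\Big|\int\phi_j\,d(Q-\tilde P)\Big|\le\delta_j\ \ (0\le j\le t-3)\Big\},$$
where the center $\tilde P$ has full support and every $\delta_j$ is positive. The choice of the $\phi_j$ does not affect $\mathcal C$.

**Lemma 1.** *There is an absolute constant $C_*$ such that, for every $P$, $t\ge3$ and $0<\epsilon\le1/(C_*t^3)$, an explicit band $\mathcal C$ satisfies:*

*(a) $H(P,Q)\le C_*t^8\epsilon$ for all $Q\in\mathcal C$;*

*(b) $\omega(P,\epsilon)\le4\operatorname{diam}_W(\mathcal C)+C_*t^2\epsilon$.*

### 2.2 Distribution recovery with an error certificate

---
**Algorithm: Certified Recovery**

**Input:** counts $X_1,\dots,X_n$ and $t\ge3$. Let $\hat h_i$ be the fraction of counts equal to $i$, and let $\epsilon=2\sqrt{10t/n}$.

**Output:** a distribution $\hat P$ and a radius $\hat r$.

- Let $\hat P$ minimize the convex function $Q\mapsto\sum_i\big(\sqrt{h_i(Q)}-\sqrt{\hat h_i}\big)^2$. If $\epsilon>1/(C_*t^3)$, return $(\hat P,1)$.
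- Form the band $\mathcal C$ of Lemma 1 for $(\hat P,\epsilon)$.
- Minimize $\int x^{t+1}\,dG$ over $G\in\mathcal C$. Let $Z$ be the support of a minimizer.
- Compute $\Lambda=\max_{Q\in\mathcal C}\int d_Z\,dQ$. Return $\hat P$ and $\hat r=32\Lambda+C_*t^2\epsilon$.
---

#### 2.2.1 Practical considerations

The last two steps are linear programs over distributions on $[0,1]$, each with $O(t)$ constraints. Our guarantees concern their exact solutions, and we do not analyze numerical precision. The powers of $t$ have not been optimized. Theorem 2 is informative only when $t$ is at most a small power of $n$.

### 2.3 Nearby atoms imply nearby distributions

Recall that
$$\|P-Q\|_W=\int_0^1|F_P-F_Q|=\sup_f\int f\,d(P-Q),$$
where $f$ ranges over the 1-Lipschitz functions.

**Theorem 3.** *Let $\mathcal C$ be a band, and let $G$ minimize the $(t+1)$st moment over $\mathcal C$. Then $G$ has finite support $Z$, and (1) holds for every $Q\in\mathcal C$.*

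For an arbitrary discrete $G$ nothing like this holds, since moving mass between its atoms leaves $\int d_Z\,dQ=0$. Extremality rules this out. Duality gives a nonnegative polynomial that vanishes on $Z$. Descartes' rule then shows that $G$ touches the two sides of the band alternately, about $2|Z|$ times. Every other member of the band must weave across $G$ just as often, and Appendix A turns this weaving into (1).

The constant 4 cannot be lowered below 3. Let $G$ put masses $\frac14,\frac12,\frac14$ at $-1,0,1$. Let $Q$ be the symmetric distribution on $\{0,\pm(1-\xi),\pm R\}$ with the same first five moments. As $R\to\infty$ and then $\xi\to0$, we have $\int d_Z\,dQ\sim\xi/2$ and $\|Q-G\|_W\sim3\xi/2$. Rescaling into $[0,1]$ preserves the ratio.

## 3 Performance on specific populations

### 3.1 Nearly discrete populations

Let $t=2m$, $\theta_j=(2j-1)\pi/(2m)$ and $z_j=(1+\cos\theta_j)/2$. Let $G_0$ be uniform on the $z_j$. Let $P_\eta$ mix $G_0$ with the arcsine law on $[0,1]$, giving the latter weight $\eta$.

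Corollary 1 gives $D_t(P_\eta)=O(\sqrt\eta/t)$. On the other hand, when $\eta$ is small, any single atom can be split over a distance of order $\sqrt{\eta/t}\,\sin\theta_j$ without changing the moments. The area $A_t(P_\eta)$ charges for all of these splits at once, so it is $\Omega(\sqrt{\eta/t})$. This gives Proposition 1.

### 3.2 A spike next to a continuum

Let half the coins be fair, and let the rest have biases uniform on $[0,1/4]$. Moments of order $K\asymp\log(nt)$ essentially see only the fair coins. With constant probability those coins look as though their biases had negative variance, and then no distribution fits the estimated moments.

In reducing this tiny misfit, the algorithms of [1] collapse the uniform component to $O(K)$ atoms. This gives Proposition 2.

## A Proof of Theorem 3, the transport inequality

Let $G$ and $Q$ be distributions on $[0,1]$ with the same first two moments, and let $G$ have support $Z=\{z_1<\dots<z_m\}$. Call the intervals $I_j=[z_j,z_{j+1}]$ *gaps*. Call a gap *inner* if it contains neither 0 nor 1, and let $r$ be the number of inner gaps. Put
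$$U(x)=\int(x-y)_+\,d(Q-G)(y),\qquad V(x)=\int_0^xU .$$
Then $U'=F_Q-F_G$ almost everywhere, and both $U$ and $V$ vanish at 0 and at 1.

**Lemma 2.** *If $V$ takes the strict signs $+,-,\dots,+,-$ at $2r$ increasing points, then $\|Q-G\|_W\le4\int d_Z\,dQ$.*

*Proof.* If $m=1$, then $Q$ has variance zero and equals $G$. So assume $m\ge2$.

Let $E_j=\int_{I_j}d_Z\,dQ$ for $1\le j<m$. Define $E_0$ and $E_m$ in the same way on $[0,z_1]$ and $[z_m,1]$. Let $N_j=U(z_j)$. The function $U$ increases from 0 to $N_1=E_0$ on $[0,z_1]$, decreases from $N_m=E_m$ to 0 on $[z_m,1]$, and is convex on each gap. In particular, the open set $\{U<0\}$ is covered by the gaps, and each gap meets at most one of its components.

*Step 1: each gap $I_j$ contains a point $c_j$ with $V(c_j)=0$ and $U(c_j)\le0$, and every $N_j$ is nonnegative.*

For each of the $r$ given points where $V>0$, let $a_l<1$ be the next zero of $V$. The function $U$ is negative at points arbitrarily close to $a_l$ on its left, and $\{U<0\}$ has finitely many components. So some component $J_l$ contains a left neighborhood of $a_l$. The $J_l$ are distinct, because $V$ is strictly decreasing on the closure of each.

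Suppose a component meets a gap containing 0. By convexity and $U(0)=0$ it starts at 0, so $V<0$ on it. Similarly, a component that meets a gap containing 1 ends at 1, and 1 is then the only zero of $V$ in its closure. No $J_l$ is of either kind.

Hence the $r$ components $J_l$ meet only the $r$ inner gaps. Each therefore meets exactly one gap, and each inner gap is met by exactly one of them. For that gap take $c_j=a_l$. For a gap containing 0 or 1, take $c_j$ to be that endpoint.

If some $N_j<0$, the component containing $z_j$ meets two gaps, and neither can be inner. Then $Z=\{0,z_2,1\}$ and $U<0$ on $(0,1)$, which contradicts $V(1)=0$.

*Step 2: $N_j\le\max(E_{j-1},E_j)$ for every $j$.*

Let $\tau,\sigma\in[0,1]$ be the relative positions of $x,y$ in $I_j$. Since $U''=Q$ inside $I_j$,
$$U(x)=(1-\tau)N_j+\tau N_{j+1}-|I_j|\int_{I_j}\min\{\sigma(1-\tau),\tau(1-\sigma)\}\,dQ(y).$$
Split $E_j=E_j'+E_j''$ into the contributions of the left and right halves of $I_j$. Then
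$$U(x)\ge(1-\tau)(N_j-E_j')+\tau(N_{j+1}-E_j'').\tag{2}$$
Using $N_{j+1}\ge0$ and $\tau^2/2\le\tau-\tau^2/2$, we obtain
$$\int_{z_j}^xU\ \ge\ |I_j|\,(\tau-\tau^2/2)\,(N_j-E_j).$$

Suppose $1<j<m$ and $N_j>\max(E_{j-1},E_j)$. Then $c_j\ne z_j$, because $U(c_j)\le0$. So $V(z_j)=-\int_{z_j}^{c_j}U<0$. The mirror argument on $I_{j-1}$ gives $V(z_j)=\int_{c_{j-1}}^{z_j}U>0$, a contradiction. The cases $j=1$ and $j=m$ follow from $N_1=E_0$ and $N_m=E_m$.

*Step 3: summation.*

The distance $\|Q-G\|_W$ is the total variation of $U$. By convexity, the variation on $I_j$ is $N_j+N_{j+1}-2\min_{I_j}U$. By (2), $\min_{I_j}U\ge\min(N_j,N_{j+1})-E_j$. Therefore
$$\|Q-G\|_W\le2\sum_{j=1}^{m-1}E_j+2\Big[\sum_{j=1}^mN_j-\sum_{j=1}^{m-1}\min(N_j,N_{j+1})\Big].$$

The bracket equals $\int_0^\infty\nu(u)\,du$, where $\nu(u)$ counts the maximal runs of consecutive indices with $N_j>u$. Pick an index $j$ from each run. By Step 2, $E_i>u$ for some $i\in\{j-1,j\}$, and these pairs are disjoint for different runs. So $\nu(u)\le\#\{i:E_i>u\}$, and the bracket is at most $\sum_{i=0}^mE_i=\int d_Z\,dQ$. ∎

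We also need the variation-diminishing property of the totally positive kernel $B_j(x)$ [15, Chapter 5]. For continuous $V$, the sequence $(\int B_jV)_j$ has no more sign changes than $V$, and if the two counts are equal then the signs occur in the same order. It follows that any strictly alternating sign pattern found in a subsequence of $(\int B_jV)_j$ is also taken by $V$ at increasing points.

*Proof of Theorem 3.* The left inequality in (1) holds because $d_Z$ is 1-Lipschitz and vanishes on $Z$.

For the right inequality, view the minimization as a problem over the compact convex set of vectors of the first $t+1$ moments. The constraints are affine. The feasible point $\tilde P$ lies in the interior of this set, because it has full support. So Lagrange multipliers exist, and there is a polynomial
$$p(x)=\frac{x^{t+1}}{(t+1)t(t-1)}+\sum_j\lambda_j\phi_j(x)+(\text{a quadratic})$$
that is nonnegative on $[0,1]$ and vanishes on $Z$. Moreover, $\int\phi_j\,d(G-\tilde P)=\operatorname{sign}(\lambda_j)\,\delta_j$ whenever $\lambda_j\ne0$. In particular $Z$ is finite.

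Both sides of (1) are continuous in $Q$, so we may mix a little of $\tilde P$ into $Q$. Then $Q$ has full support and satisfies the band inequalities strictly. Three integrations by parts give $\int\phi_j\,d(Q-G)=-\int B_jV$. Hence
$$\lambda_j\int B_jV>0\qquad\text{whenever }\lambda_j\ne0.\tag{3}$$

If $r=0$, Lemma 2 applies at once. Otherwise let $\kappa=|Z\cap\{0,1\}|$, so that $r=m-1-\kappa$. The derivative $p'$ vanishes at the $m-\kappa$ interior atoms and inside each of the $m-1$ gaps. By Rolle's theorem, $p'''$ has at least $2m-3-\kappa=2r-1+\kappa$ zeros in $(0,1)$.

Put $u=x/(1-x)$. Set $a_j=\lambda_j\binom{t-3}j$ for $0\le j\le t-3$, together with $a_{-1}=0$ and $a_{t-2}=1$. Then
$$\frac{p'''(x)}{(1-x)^{t-2}}=\sum_{j=0}^{t-2}(a_{j-1}+a_j)\,u^j .$$
By Descartes' rule these coefficients change sign at least $2r-1+\kappa$ times. Adding adjacent terms cannot create sign changes, so $(\lambda_0,\dots,\lambda_{t-3},1)$ changes sign at least as often. Thus $(\lambda_j)$ has an alternating subsequence of length $2r-1+\kappa$ that ends with a negative term. By (3) and the variation-diminishing property, $V$ takes the same sign pattern.

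If $\kappa\ge1$, keep the last $2r$ points. If $\kappa=0$, then $V>0$ on $(0,z_1]$ because $Q$ has full support, and we add $z_1$ as a first point. In both cases Lemma 2 applies. ∎

## B Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* All minimizers share their first $t+1$ moments, and this vector lies on the boundary of the moment space. So they are all supported on the zeros of one nonzero polynomial of degree at most $t+1$. The moments determine the weights on these zeros. Hence $G$ is unique and $Z$ is finite.

For $0<\gamma<1$, write $Q^\gamma=(1-\gamma)Q+\gamma\,\mathrm{Leb}$, where Leb is the uniform distribution on $[0,1]$. The band with center $P^\gamma$ and all widths equal to $\gamma$ contains $Q^\gamma$ for every $Q\in\mathcal M_t(P)$. Let $G_\gamma$ minimize the $(t+1)$st moment over this band, and let $Z_\gamma$ be its support.

As $\gamma\to0$, every limit point of $G_\gamma$ lies in $\mathcal M_t(P)$. Comparison with $G^\gamma$ shows that it minimizes the $(t+1)$st moment there, so $G_\gamma\to G$. Every point of $Z$ is then a limit of points of $Z_\gamma$, and so $d_{Z_\gamma}\le d_Z+o(1)$ uniformly. Theorem 3 gives $\|Q^\gamma-G_\gamma\|_W\le4\int d_{Z_\gamma}\,dQ^\gamma$. Passing to the limit proves the right half of (1). The left half holds as before.

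The bounds on $D_t(P)$ follow from (1) and the triangle inequality. So does the bound on estimators, since $G$ and $Q$ generate the same data.

For the dual formula, "$\le$" is immediate. Conversely, the functional $f\mapsto\inf\{\int q\,dP:q\ge f,\ \deg q\le t\}$ is sublinear on $C[0,1]$. By Hahn–Banach it dominates a linear functional that agrees with it at $d_Z$. That functional is positive and agrees with $P$ on polynomials of degree at most $t$, so it is a member of $\mathcal M_t(P)$. ∎

*Proof of Corollary 1.* Let $G=\sum_jw_j\delta_{z_j}$ be the Gauss rule. It minimizes the $2m$th moment in $\mathcal M_{2m-1}(P)$, because $\int\pi_m^2\,dG=0$. So (1) holds for every $Q\in\mathcal M_t(P)$. (For $m=1$, (1) is trivial.)

Let $\ell_j(x)=\pi_m(x)/(\pi_m'(z_j)(x-z_j))$ be the Lagrange polynomials. A lemma of Erdős and Turán [16] states that $\ell_j+\ell_{j+1}\ge1$ between the consecutive nodes $z_j$ and $z_{j+1}$. Beyond an extreme node, the polynomial of that node is at least 1. So for each $x$ some $\ell_j(x)\ge1/2$, and for this $j$,
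$$d_Z(x)\le\frac{|\pi_m(x)|}{|\pi_m'(z_j)|\,\ell_j(x)}\le4|\pi_m(x)|\Big(\sum_i\frac{\ell_i(x)^2}{\pi_m'(z_i)^2}\Big)^{1/2}.$$
Now integrate against $Q$ and apply Cauchy–Schwarz, using $\int\pi_m^2\,dQ=1$ and $\int\ell_i^2\,dQ=w_i$. Inequality (1) and the triangle inequality finish the proof. ∎

## C Proof of Theorem 2, the finite-sample guarantee

The third-order sums that define a band can be noisy even where the histogram is small. The main task in Lemma 1 is to remove this noise by a small local correction.

*Proof of Lemma 1.* **Local operators.** Put $s=s(x)=x(1-x)/t$ and
$$\Delta_1f(x)=\frac{f(x+s)-f(x-s)}2,\qquad\Delta_2f(x)=\frac{f(x+s)+f(x-s)}2-f(x).$$
For a polynomial $f$ of degree at most $t$, write $f=\sum_iL_i(f)\,b_i$. For $0<x<1$, direct differentiation gives
$$s\,b_i'(x)=b_i(x)\,L_i(\cdot-x),\qquad\tfrac t{t-1}\,s^2\,b_i''(x)=b_i(x)\,L_i\big((\cdot-x)^2\big).\tag{4}$$
Both values of $L_i$ here lie in $[-1,1]$. We will use the bounds
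$$s|b_i'|\le b_i,\qquad s^2|b_i''|\le b_i,\qquad\sum_i(|b_i'|+|b_i''|)\le5t^2.\tag{5}$$
Also, if $|y-x|\le s(x)$, then $b_i(y)\le3b_i(x)$ and $s(x)\le3s(y)$.

Define
$$T_if=b_if+b_i'\,\Delta_1f+\tfrac t{t-1}\,b_i''\,\Delta_2f.$$
By (4), $T_if=b_iL_i(f)$ for every quadratic $f$. At $x\in\{0,1\}$ this identity holds for every $f$ of degree at most $t$. We claim that, pointwise,
$$|b_iL_i(\phi_j)-T_i\phi_j|\le Ct^3\min\{b_i,b_j,b_{j+1},b_{j+2},b_{j+3}\}.\tag{6}$$

Fix $x\in(0,1)$. By the symmetry $x\mapsto1-x$, assume $b_j(x)\ge b_{j+3}(x)$. The sequence $b_l(x)$ is log-concave in $l$. So $b_{j+3}(x)$ is the least of $b_j(x),\dots,b_{j+3}(x)$, and it dominates all later terms.

The left side of (6) does not depend on the choice of $\phi_j$, so take the threefold integral of $B_j$ from 0. Then $L_l(\phi_j)\in[0,1]$, and it vanishes for $l\le j+2$. Hence $b_iL_i(\phi_j)\le\min(b_i,b_{j+3})$.

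Since $\phi_j,\phi_j',\phi_j''$ are bounded by 1, (5) gives $|T_i\phi_j|\le Cb_i$. Since $\phi_j\le3t\,b_{j+3}(x)$ at $x$ and at $x\pm s$, (5) also gives $|T_i\phi_j|\le Ct^3b_{j+3}$. This proves (6).

**The band.** Let $\gamma=C_0t^5\epsilon^2$ for a large absolute constant $C_0$. Once $C_*$ is large, $\gamma\le1/2$. Define
$$P_1=(1-\gamma)P+\gamma\,\mathrm{Leb},\qquad h_i=h_i(P_1),\qquad\rho_i=\frac{3\epsilon}{\sqrt{h_i}},\qquad g=\sum_i\rho_i(|b_i'|+2|b_i''|).$$
Since $h_i\ge\gamma/(t+1)$, a large $C_0$ ensures that $\rho_i\le1/4$ and $g\le1/4$.

Define a distribution $P_2$ by $\int f\,dP_2=\int(f+g\,\Delta_2f)\,dP_1$. It moves a point $x$ to each of $x\pm s$ with probability $g(x)/2$. The band has center and widths
$$\tilde P=\tfrac12(P_1+P_2),\qquad\delta_j=C_1t^4\epsilon\min_{j\le l\le j+3}\sqrt{h_l},$$
where $C_1$ is a large absolute constant.

**Part (a).** The bounds above give $|\Delta_2b_l|\le C\min(t^2s^2,b_l)$ and $|b_i'|+2|b_i''|\le C\min(t^2,b_i/s^2)$. The product of these is at most $Ct^2\min(b_i,b_l)$. Also $\int\min(b_i,b_l)\,dP_1\le\sqrt{h_ih_l}$. Hence
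$$|h_l(\tilde P)-h_l|\le Ct^3\epsilon\sqrt{h_l}.$$

Next, $b_l'''=t(t-1)(t-2)(B_{l-3}-3B_{l-2}+3B_{l-1}-B_l)$, where terms with an index out of range are zero. So every $Q\in\mathcal C$ satisfies $|h_l(Q)-h_l(\tilde P)|\le Ct^7\epsilon\sqrt{h_l}$. Therefore
$$H(P_1,Q)^2\le\sum_l\frac{(h_l(Q)-h_l)^2}{h_l}\le Ct^{15}\epsilon^2 .$$
Together with $H(P,P_1)^2\le2\gamma$, this proves (a).

**Part (b).** Suppose $H(P,Q)\le\epsilon$, and let $Q_1=(1-\gamma)Q+\gamma\,\mathrm{Leb}$. Joint convexity of $H^2$ gives $H(P_1,Q_1)\le\epsilon$. So the differences $v_i=h_i(Q_1)-h_i$ satisfy $|v_i|\le\epsilon(2\sqrt{h_i}+\epsilon)\le\rho_ih_i$.

Define a signed measure $R$ by
$$\int f\,dR=\sum_i\frac{v_i}{h_i}\int T_if\,dP_1 .$$
For every polynomial $f$ of degree at most $t$,
$$\int f\,d(Q_1-P_1-R)=\sum_i\frac{v_i}{h_i}\int\big(b_iL_i(f)-T_if\big)\,dP_1 .$$
This vanishes for quadratics. For $f=\phi_j$, (6) bounds its absolute value by $Ct^3\sum_i\rho_i\sqrt{h_i}\,\min_{j\le l\le j+3}\sqrt{h_l}\le\delta_j$.

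The measure $P_2-R$ is nonnegative. Indeed, per unit of $P_1$-mass at $x$, the measure $R$ puts at most $g/2$ at each of $x\pm s$, and at most $\max_i\rho_i+g\le1-g$ at $x$. Therefore $Q'=\frac12(Q_1+P_2-R)$ is a distribution. It lies in $\mathcal C$, because $Q'-\tilde P=\frac12(Q_1-P_1-R)$.

Finally, let $f$ be 1-Lipschitz with $f(0)=0$. By (5),
$$|T_if|\le b_i+s|b_i'|+2s|b_i''|\le Ct\sqrt{b_i}.$$
So $|\int f\,dR|\le Ct\sum_i\rho_i\sqrt{h_i}\le Ct^2\epsilon$. It follows that
$$(1-\gamma)\|Q-P\|_W\le2\|Q'-\tilde P\|_W+Ct^2\epsilon,$$
which proves (b). ∎

*Proof of Theorem 2.* If $\epsilon>1/(C_*t^3)$, the radius 1 is always valid. In that case $n/(Ct^{17})<1$ for large $C$, so no competitor has even one coin. Assume from now on that $\epsilon\le1/(C_*t^3)$.

Summing over the indices with $h_i(P)>0$,
$$\mathbb E\sum_i\big(\sqrt{\hat h_i}-\sqrt{h_i(P)}\big)^2\le\sum_i\frac{\operatorname{Var}\hat h_i}{h_i(P)}\le\frac tn .$$
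By Markov's inequality and the choice of $\hat P$, the event $H(P,\hat P)\le\epsilon$ has probability at least $0.9$. We work on this event.

Theorem 3 gives $\Lambda\le\operatorname{diam}_W(\mathcal C)\le8\Lambda$. By Lemma 1(b), $\|\hat P-P\|_W\le\hat r$, so the estimator is certified. By Lemma 1(a), every member of $\mathcal C$ is within $(C_*t^8+1)\epsilon$ of $P$ in the distance $H$. Hence
$$\hat r\le64\,\omega\big(P,\,C't^{8.5}/\sqrt n\big)+C't^3/\sqrt n\tag{7}$$
for an absolute constant $C'$.

Now let a competitor use $n'$ coins, and let $Q$ satisfy $H(P,Q)\le1/(4\sqrt{n'})$. The laws of the competitor's data under $P$ and $Q$ are within $1/4$ in total variation. Under $P$, its ball therefore contains both $P$ and $Q$ with probability at least $0.55$. On that event $r'\ge\|P-Q\|_W/2$. So
$$\mathbb E_P[r']\ge\tfrac14\,\omega\big(P,1/(4\sqrt{n'})\big).$$
When $n'\le n/(16C'^2t^{17})$, combining this with (7) proves the theorem. ∎

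## D Proof of Proposition 1, the loss in pointwise bounds

Use the population $P_\eta$ of Section 3.1, with $m\ge2$. Since $G_0$ is the Gauss rule of the arcsine law, $P_\eta$ shares its first $2m-1$ moments with both. In the variable $x=(1+\cos\theta)/2$, its orthonormal polynomials are $1$, then $\sqrt2\cos k\theta$ for $1\le k<m$, and then $\pi_m=\sqrt{2/\eta}\,\cos m\theta$. Thus $|\pi_m'(z_j)|\ge m\sqrt{8/\eta}$, and Corollary 1 gives
$$D_t(P_\eta)\le12\sqrt\eta/m .$$

Take the $(m+1)\times(m+1)$ Jacobi matrix of $P_\eta$, and replace its last diagonal entry by a fixed $\alpha\in(0,1)$. Let $Q_\alpha$ be the spectral measure at the first coordinate vector. The first $2m$ moments do not involve the altered entry, so they equal those of $P_\eta$.

The only entry that now depends on $\eta$ is the last off-diagonal one, which equals $\sqrt\eta/4$. At $\eta=0$ the eigenvalues are $z_1,\dots,z_m,\alpha$. So for small $\eta$ the spectrum lies in $[0,1]$, and $Q_\alpha\in\mathcal M_t(P_\eta)$.

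In the leading $m\times m$ block, the unit eigenvector for $z_j$ has first coordinate $m^{-1/2}$ and last coordinate $\pm\sqrt{2/m}\,\sin\theta_j$. First-order perturbation theory, with $m$ fixed and $\eta\to0$, gives the following.

- An atom $z_j\ne\alpha$ moves by $O(\eta)$ and has mass $1/m+o(1)$.
- If $\alpha=z_j$, this atom splits into two atoms at $z_j\pm(1+o(1))\sqrt{\eta/(8m)}\,\sin\theta_j$, each of mass $1/(2m)+o(1)$.

Compare $Q_{z_j}$ with $Q_\alpha$ for some $\alpha\notin Z$. Their CDFs differ by $1/(2m)-o(1)$ on a set near $z_j$ of length $(2-o(1))\sqrt{\eta/(8m)}\,\sin\theta_j$. In particular $D_t(P_\eta)>0$.

These sets are disjoint for small $\eta$, and $\sum_j\sin\theta_j=1/\sin(\pi/2m)\ge2m/\pi$. Hence $A_t(P_\eta)\ge\frac15\sqrt{\eta/m}$ for small $\eta$. The ratio $A_t/D_t$ is then at least $\sqrt m/60\ge\sqrt t/85$. ∎

## E Proof of Proposition 2, the limit of monomial moment matching

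Let $K=\lceil2\log_2(nt)\rceil$, and let $C_2$ be a large constant. If $t\le C_2K$, the first claim follows from the $\Omega(1/t)$ lower bound for all estimators [1, Proposition 1]. So assume $t>C_2K$, and use the population of Section 3.2.

**The estimated moments are infeasible.** Let $q(x)=x^K(x-\frac12)^2\ge0$. Then
$$\beta_{K+2}-\beta_{K+1}+\tfrac14\beta_K=\frac1n\sum_i\hat q(X_i).$$
Here $\hat q$ is the average of $Y_1\cdots Y_K(Y_{K+1}-\frac12)(Y_{K+2}-\frac12)$ over all ordered tuples of distinct flips $Y_l\in\{0,1\}$ of one coin.

For a fair coin, let $\chi_j$ be the average of all products of $j$ distinct signs $2Y_l-1$. Then
$$\hat q=2^{-K-2}\sum_{l=0}^K\binom Kl\chi_{l+2}.$$
The $\chi_j$ are orthogonal and have mean zero. They satisfy $\|\chi_j\|_2^2=\binom tj^{-1}\le j!\,(e/t)^j$. In particular $\|\hat q\|_2\ge2^{-K-2}/t$. Bonami's lemma [17] gives $\|\chi_j\|_4\le3^{j/2}\|\chi_j\|_2$. So, by Cauchy–Schwarz,
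$$\|\hat q\|_4\le\frac{C2^{-K}}t\sum_{l\ge0}\frac{(l+2)\big(K\sqrt{3e/t}\big)^l}{\sqrt{l!}}\le\frac{C2^{-K}}t\,e^{CK^2/t}.$$

We have $K^2/t\le C+C(\log n)/C_2$. So for large $C_2$ the kurtosis of $\hat q$ is $O(\sqrt n)$.

With probability $1-o(1)$ there are at least $n/4$ fair coins; condition on which coins they are. The sum $S$ of their values of $\hat q$ has mean zero and satisfies $\mathbb ES^4\le4(\mathbb ES^2)^2$. Hölder's inequality gives $\mathbb E\max(-S,0)\ge\|S\|_2/4$. Cauchy–Schwarz then gives $\Pr[S\le-\|S\|_2/8]\ge1/64$. On this event $S/n\le-c\,2^{-K}/(t\sqrt n)$.

Each remaining coin has $\mathbb E|\hat q|\le4^{-K}$. So with probability $1-o(1)$ these coins contribute at most $\sqrt n\,4^{-K}$ to the average. Since $2^K\ge(nt)^2$, with constant probability
$$\beta_{K+2}-\beta_{K+1}+\tfrac14\beta_K\le-3\cdot4^{-K}.$$
Every distribution has $\int q\,dQ\ge0$. So on this event the output has $|r_k|\ge4^{-K}$ for some $k\in\{K,K+1,K+2\}$.

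**The output has few atoms.** By first-order optimality, the output is supported on the grid points that minimize a polynomial $\Phi(x)=\sum_{k=1}^t\sigma_kx^k$ with $|\sigma_k|\le1$. For the linear objective, $\sigma_k=\operatorname{sign}(r_k)$ whenever $r_k\ne0$. For the quadratic objective, $\sigma_k=r_k$.

In either case, Cauchy's estimate gives a complex point $\zeta$ with $|\zeta|=1/4$ and $|\Phi'(\zeta)|\ge4^{-2K-1}$. Also $|\Phi'|\le400$ on the disc of radius $0.95$ about the origin. Jensen's formula on the discs of radii $0.5$ and $0.7$ about $\zeta$ shows that $\Phi'$ has $O(K)$ zeros in $[0,1/4]$.

By Rolle's theorem, the support $Z$ of the output has $O(K)$ points in $[0,1/4]$. The error is therefore at least $\int d_Z\,dP\ge c/K$. This proves the first claim.

**The matching upper bound.** Suppose $t\le n^{1/4}$ and the grid spacing is at most $1/n$. Each $\beta_k$ is unbiased with variance at most $1/n$, and rounding $P$ to the grid changes its $k$th moment by at most $k/n$. So for either objective the output $Q$ satisfies
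$$\mathbb E\sum_{k\le t}\Big|\int x^k\,d(Q-P)\Big|=O(n^{-1/4}).$$
Theorem 3 of [1] states that, for every $t'\ge1$,
$$\|P-Q\|_W\le\frac\pi{t'}+3^{t'}\sum_{k\le t'}\Big|\int x^k\,d(Q-P)\Big| .$$
Taking $t'=\min\{t,\lfloor\frac18\log_3n\rfloor\}$ gives expected error $O(1/\min\{t,\log n\})$. The lower bounds $\Omega(1/t)$ and $\Omega(1/\log(nt))$ match this. ∎
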